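# A short convergence proof for a nonmonotone truncated Newton-Krylov method with negative curvature directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fasano and Lucidi introduced a truncated Newton method which combines a nonmonotone linesearch, unit steps taken without evaluating the objective, and an extrapolating linesearch along directions of negative curvature. We give a short, self-contained proof of their global convergence theorem under its original hypotheses. If the objective is twice continuously differentiable and the initial level set is compact, every limit point is stationary. If the method is also supplied with uniformly bounded directions which detect negative curvature near stationary points, every limit point satisfies the second order necessary conditions. The proof works only with the points whose function values are recorded, and it replaces the usual induction on shifted subsequences by one linear inequality between real numbers.

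**Keywords:** Truncated Newton methods, nonmonotone linesearch, negative curvature, global convergence, second order necessary conditions.

## 1 Introduction

This note concerns the problem

$$\min_{x\in\mathbb R^n} f(x),$$

with $f$ twice continuously differentiable, and the Adaptive Linesearch Algorithm (`ALA`) of Fasano and Lucidi [2]. Following Gould, Lucidi, Roma and Toint [3], `ALA` selects at each iteration either a Newton-type direction or a direction of negative curvature. The former is handled by the nonmonotone stabilization of Grippo, Lampariello and Lucidi [4, 6], and the latter by a second order Armijo rule (see [10]) with extrapolation.

The main result of [2], Theorem 3.1, describes the limit points of `ALA`. The proof in [2] is the only one we know. It imports two estimates from [5] and a subsequence lemma from [6]. It then adapts the induction of [4], which takes limits along a new shifted subsequence at each stage, and it distinguishes three kinds of iteration both in the base case and in the inductive step. We prove the same theorem without these tools, by means of three observations.

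(a) The unit steps have finite total length. So it suffices to study the *checkpoints*, the iterates whose function values are recorded.

(b) From one checkpoint to the next, $f$ rises by at most a fixed multiple of the amount by which the new value falls below the reference value, up to a vanishing error. This alone forces the recorded values to converge.

(c) Both optimality conditions follow once a single number, the predicted decrease along the selected direction, is shown to tend to zero.

The device behind (a) belongs to the scheme of [6], and the idea of working backwards from an index which attains the reference value is that of [4]. Dai [1] propagates a linear estimate on gradient norms across the memory window. That argument needs steps bounded by a multiple of the gradient norm, which `ALA` does not guarantee along negative curvature directions.

The closest precedent for (b) is in the work of Jia and Wang [8, proof of Proposition 5.1]. For a proximal gradient method, they combine the acceptance test with the descent lemma to get a linear inequality of this kind, without the error term. A bound on the one-step increase also appears in [11, Lemma 4] and [9, Lemma 3.9]. These three papers use such bounds in the analysis under the Kurdyka-Łojasiewicz property, after first running the classical induction ([8, Proposition 4.1], [9, Lemma 3.7], [11, Proposition 1]). Here the inequality replaces the induction, and its error term absorbs the unit steps.

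Section 2 defines the search directions and proves the estimates they satisfy. Section 3 states the algorithm and the theorem, whose proof is in the Appendix. As in that theorem, arithmetic is exact and rates of convergence are not addressed.

Norms are Euclidean, and $A\succeq0$ means that $A$ is positive semidefinite. At an iterate $x$ we write $g=\nabla f(x)$, $H=\nabla^2f(x)$ and

$$q(z)=g^Tz+\tfrac12z^THz .$$

## 2 The search directions $d$ and $s$

The following hypothesis is in force throughout.

**Assumption 1** *The function $f$ is of class $C^2$ on $\mathbb R^n$, and $\mathcal L_0=\{x: f(x)\le f(x_0)\}$ is compact.*

Fix $\varepsilon\in(0,2)$. If $g=0$ or $|g^THg|<\varepsilon\|g\|^2$, set

$$d=-g,\qquad \bar s=0. \tag{2.1}$$

Otherwise, apply the conjugate gradient method to $Hz=-g$, starting with $p_0=-g$. It stops when the residual vanishes, when $|p_i^THp_i|<\varepsilon\|p_i\|^2$, or earlier by any truncation rule. Let $I^P$ and $I^N$ index the generated directions with $p_i^THp_i\ge\varepsilon\|p_i\|^2$ and $p_i^THp_i\le-\varepsilon\|p_i\|^2$ respectively, so that $0\in I^P\cup I^N$. Set

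$$d=-\sum_{i\in I^P}\frac{g^Tp_i}{|p_i^THp_i|}\,p_i,\qquad \bar s=-\sum_{i\in I^N}\frac{g^Tp_i}{|p_i^THp_i|}\,p_i. \tag{2.2}$$

We use one standard property of conjugate gradients [7]: $p_i^THp_l=0$ for $i\ne l$. It holds for any symmetric $H$, as long as no denominator in the recursion vanishes.

**Scheme 1** takes $s=\bar s$.

**Scheme 2** uses an additional vector $\hat s$. It takes $s=\bar s+\hat s$ if $(\bar s+\hat s)^TH(\bar s+\hat s)<0$, and $s=\bar s$ otherwise. Whenever this scheme is used, we require the following.

**Assumption 2** *The vectors $\hat s$ are bounded uniformly over the iterations, and satisfy $g^T\hat s\le0$ and $\hat s^TH\hat s\le0$. For each $x^*$ with $\nabla f(x^*)=0$ and $\nabla^2f(x^*)\not\succeq0$, there is $\tilde\epsilon>0$ such that $\hat s^TH\hat s\le-\tilde\epsilon$ at all iterates in some neighborhood of $x^*$.*

This is Assumption 2 of [2], where boundedness is also used in the uniform sense (see (2.16) there).

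In both schemes, $d$ is *selected* if $q(d)\le q(s)$, and $s$ is selected otherwise. We define the *predicted decrease*

$$v=\begin{cases}-g^Td&\text{if $d$ is selected,}\\ -q(s)&\text{if $s$ is selected.}\end{cases}$$

The next proposition treats the two schemes together. Its estimates are of the type found in [5] and [2, Section 2].

**Proposition 2.1** *There are constants $C,c>0$ such that, at every iterate in $\mathcal L_0$,*

$$\max\{\|d\|,\|\bar s\|\}\le C\|g\|,\qquad g^Ts\le0,\qquad s^THs\le0,\qquad v\ge c\|g\|^2. \tag{2.3}$$

*Moreover, $v>0$ if $s$ is selected.*

**Proof.** The $p_i$ in (2.2) are conjugate and have nonzero curvature, so they are linearly independent and at most $n$ in number. Each summand has norm at most $\|g\|/\varepsilon$. Hence $C=\max\{1,n/\varepsilon\}$ works for both (2.1) and (2.2).

In case (2.2), let $P$ and $Q$ be the sums of $(g^Tp_i)^2/|p_i^THp_i|$ over $I^P$ and $I^N$. Conjugacy gives

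$$-g^Td=d^THd=P,\qquad g^T\bar s=\bar s^TH\bar s=-Q .$$

Thus $g^T\bar s\le0$ and $\bar s^TH\bar s\le0$ in both cases. The definition of $s$, together with $g^T\hat s\le0$ in Scheme 2, now yields $s^THs\le0$ and $q(s)\le g^Ts\le g^T\bar s\le0$.

In case (2.1) we have $-g^Td=\|g\|^2$ and $-q(d)\ge(1-\varepsilon/2)\|g\|^2$. So $v\ge(1-\varepsilon/2)\|g\|^2$, whichever direction is selected. In case (2.2) we have $-g^Td\ge-q(d)=P/2$, so the selection rule and the term $i=0$ give

$$v\ge\max\{-q(d),-q(s)\}\ge\max\{P/2,Q\}\ge\frac{\|g\|^4}{2|g^THg|}\ge\frac{\|g\|^2}{2L},$$

where $L>0$ bounds $\|\nabla^2f\|$ on $\mathcal L_0$. Finally, if $s$ is selected then $v>-q(d)\ge0$. □

## 3 The algorithm and its convergence

The parameters of `ALA` are $\beta,\delta\in(0,1)$, $\mu\in(0,\frac12)$, $\Delta_0>0$, and integers $N\ge1$, $M\ge0$. The algorithm records some of its iterates as checkpoints $y_0=x_0,y_1,y_2,\dots$. With $f_j=f(y_j)$, the *reference values* are

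$$F_j=\max\{f_i:\ \max(0,j-M)\le i\le j\}. \tag{3.1}$$

In the notation of [2], $y_j=x_{\ell(j)}$ and $F_j=f_j^M$. Below, $x$ is the current iterate, $y_j$ is the latest checkpoint, and initially $\Delta=\Delta_0$.

> **Check** (subroutine). If no step has been taken since $y_j$ was recorded, do nothing. Otherwise evaluate $f(x)$. If $f(x)<F_j$, record $x$ as a checkpoint. If not, *backtrack*: return to $y_j$ and jump to Step 3.3 with the direction $d$ computed there.
>
> **Step 1.** Compute $d$ and $s$ at $x$. Go to Step 2.1 if $s$ is selected, and to Step 3.1 if $d$ is selected.
>
> **Step 2.1.** Check.
>
> **Step 2.2** (monotone linesearch). Say that $t>0$ *passes* if
> $$f(x+ts)\le f(x)+\mu q(ts).$$
> Start from any $t>0$. If it passes, divide by $\beta$ until the first failure; otherwise multiply by $\beta$ until the first pass. This gives $\alpha$ such that $\alpha$ passes and $\alpha/\beta$ fails. Move to $x+\alpha s$, record it as a checkpoint and go to Step 1.
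>
> **Step 3.1.** If $N$ steps have been taken since the latest checkpoint, Check.
>
> **Step 3.2** (unit step). If $\|d\|\le\Delta$, move to $x+d$, replace $\Delta$ by $\delta\Delta$ and go to Step 1. Otherwise, Check.
>
> **Step 3.3** (nonmonotone linesearch). Let $\alpha$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
> $$f(x+td)\le F_j+\mu t\,g^Td.$$
> Move to $x+\alpha d$, record it as a checkpoint and go to Step 1.

This is Table 3.1 of [2]. Step 1 of that table interchanges its two destinations by an evident misprint, and we follow the step headings and the text of [2]. The algorithm stops only at a point satisfying the first alternative in the relevant part of the theorem below. Points abandoned by backtracking may be kept in the sequence $\{x_k\}$ of iterates or deleted from it; the proof covers both conventions.

**Theorem 3.1** (Fasano and Lucidi [2]) *Let Assumption 1 hold, and let `ALA` generate $\{x_k\}$.*

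*(a) Under Scheme 1, either $\nabla f(x_h)=0$ for some $h$, or $\{x_k\}$ is infinite and each of its limit points $x^*$ lies in $\mathcal L_0$ and satisfies $\nabla f(x^*)=0$.*

*(b) Under Scheme 2 with Assumption 2, either $\nabla f(x_h)=0$ and $\nabla^2f(x_h)\succeq0$ for some $h$, or $\{x_k\}$ is infinite and each of its limit points $x^*$ lies in $\mathcal L_0$ and satisfies $\nabla f(x^*)=0$ and $\nabla^2f(x^*)\succeq0$.*

**Proof.** The proof is given in Section 4. □

## 4 Appendix

Two lemmas precede the proof. The first concerns a single linesearch, and the second a sequence of real numbers.

**Lemma 4.1** *Let a linesearch start at an iterate $x\in\mathcal L_0$, along the direction selected at $x$. Then it terminates, say at $x^+$, and the following hold with constants independent of $x$.*

*(i) There is $\kappa>0$ such that Step 3.3, with any reference value $F\ge f(x)$, gives*

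$$\max\{v,\ f(x^+)-f(x)\}\le\kappa\,\big(F-f(x^+)\big).$$

*(ii) Step 2.2 gives $f(x^+)<f(x)$. For each $\gamma>0$ there is $\rho>0$ such that $v\ge\gamma$ implies $f(x)-f(x^+)\ge\rho$.*

**Proof.** By (2.3) and Assumption 2, $d$ and $s$ are uniformly bounded at iterates in $\mathcal L_0$. So the points $x+td$ and $x+ts$ with $t\in[0,1]$ lie in a fixed compact set, on which $\nabla^2f$ is bounded and uniformly continuous.

*(i)* By (2.3), $\|d\|^2\le C^2v/c$. Taylor's formula therefore gives a constant $K\ge1$ with

$$f(x+td)-f(x)\le-tv+Kt^2v,\qquad 0\le t\le1. \tag{4.1}$$

Since $F\ge f(x)$, every $t\le(1-\mu)/K$ satisfies the test of Step 3.3. Hence the search ends with $\alpha\ge\bar\alpha:=\beta(1-\mu)/K$, and $F-f(x^+)\ge\mu\bar\alpha v$. Also $f(x^+)-f(x)\le Kv$ by (4.1). Take $\kappa=K/(\mu\bar\alpha)$.

*(ii)* Here $v>0$, $g^Ts\le0$ and $s^THs\le0$. So $q(ts)$ is nonincreasing in $t\ge0$, tends to $-\infty$, and satisfies $q(ts)\le-t^2v$ for $t\le1$. As $f$ is bounded below, all large $t$ fail.

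Given $\gamma>0$, Taylor's formula and the uniform continuity of $\nabla^2 f$ give $\tau\in(0,1]$, independent of $x$, with

$$f(x+ts)-f(x)-q(ts)\le(1-\mu)\gamma t^2,\qquad 0<t\le\tau .$$

If $v\ge\gamma$, the right side is at most $-(1-\mu)q(ts)$, so every $t\le\tau$ passes. Thus the search terminates. Since $\alpha/\beta$ fails, we have $\alpha>\beta\tau$, and

$$f(x)-f(x^+)\ge-\mu q(\alpha s)\ge-\mu q(\beta\tau s)\ge\mu\beta^2\tau^2\gamma=:\rho .$$

The choice $\gamma=v$ shows that the search always terminates and decreases $f$. □

**Lemma 4.2** *Let $\{f_j\}$ be a real sequence bounded below, and define $F_j$ by (3.1). Suppose that for all $j$*

$$f_{j+1}\le F_j,\qquad f_{j+1}-f_j\le\kappa\,(F_j-f_{j+1})+e_j, \tag{4.2}$$

*where $\kappa>0$ and $0\le e_j\to0$. Then $\{f_j\}$ and $\{F_j\}$ converge to the same limit.*

**Proof.** Since $F_{j+1}\le\max\{F_j,f_{j+1}\}=F_j$, the sequence $\{F_j\}$ decreases to a finite limit $F^*$. In terms of $a_j=F^*-f_j$, the second inequality in (4.2) reads

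$$a_j\le(1+\kappa)\,a_{j+1}+e'_j,\qquad\text{where}\quad 0\le e'_j:=e_j+\kappa(F_j-F^*)\to0 .$$

One of $f_j,\dots,f_{j+M}$ equals $F_{j+M}\ge F^*$, so $a_{j+i}\le0$ for some $0\le i\le M$. Applying the last inequality $i$ times, and recalling that $f_j\le F_j$, we get

$$F^*-F_j\le a_j\le(1+\kappa)^M\,(e'_j+\dots+e'_{j+M}).$$

Both bounds tend to zero. □

**Proof of Theorem 3.1**

Suppose that the algorithm never stops. A subscript $j$ will mark quantities computed at the checkpoint $y_j$.

*Reduction to checkpoints.* Every linesearch starts at the latest checkpoint, along the direction selected there. This includes linesearches after backtracking, because the abandoned steps began with a unit step along $d_j$.

If $F_j\le f(x_0)$, then $y_j\in\mathcal L_0$ and Lemma 4.1 applies. So $y_{j+1}$ is recorded after at most $N$ unit steps and at most one linesearch. In each case $f_{j+1}\le F_j$, whence $F_{j+1}\le f(x_0)$. It follows that there are infinitely many checkpoints, all in $\mathcal L_0$.

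Let $\eta_j$ be the total length of the unit steps, abandoned or not, taken between the recording of $y_j$ and that of $y_{j+1}$. Each unit step multiplies $\Delta$ by $\delta$, so $\sum_j\eta_j\le\Delta_0/(1-\delta)$ and $\eta_j\to0$. The iterates between these two checkpoints lie within $\eta_j$ of $y_j$. Hence every limit point of $\{x_k\}$ is a limit point of $\{y_j\}$, and belongs to $\mathcal L_0$.

*The predicted decrease tends to zero.* Each index $j$ is of one of three types.

- (U) The direction $d_j$ is selected, and $y_{j+1}$ ends a run of unit steps beginning with $d_j$. Then $\|d_j\|\le\eta_j$ and $\|y_{j+1}-y_j\|\le\eta_j$.
- (D) The direction $d_j$ is selected, and Step 3.3 leads from $y_j$ to $y_{j+1}$.
- (S) The direction $s_j$ is selected, and Step 2.2 leads from $y_j$ to $y_{j+1}$.

Put $e_j=|f_{j+1}-f_j|$ for type (U), and $e_j=0$ otherwise. Then $e_j\to0$, because $f$ is uniformly continuous on $\mathcal L_0$. Condition (4.2) holds for type (U) by this choice, for type (D) by Lemma 4.1(i), and for type (S) because $f_{j+1}<f_j$. Lemma 4.2 therefore gives

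$$F_j-f_{j+1}\to0,\qquad f_j-f_{j+1}\to0 .$$

For type (U) we have $v_j\le\eta_j\max_{\mathcal L_0}\|\nabla f\|$. For type (D) we have $v_j\le\kappa(F_j-f_{j+1})$. For type (S), Lemma 4.1(ii) shows that, for each $\gamma>0$, only finitely many $j$ have $v_j\ge\gamma$. Hence $v_j\to0$.

*Optimality conditions.* By (2.3), $g_j\to0$. This proves (a), and the first order assertion of (b).

By (2.3) again, $d_j\to0$ and $\bar s_j\to0$. The selection rule then gives

$$q_j(s_j)\ge\min\{q_j(d_j),\,-v_j\}\to0. \tag{4.3}$$

Suppose that, under Scheme 2, a subsequence of $\{y_j\}$ converges to a point $x^*$ with $\nabla^2f(x^*)\not\succeq0$. Since $\nabla f(x^*)=0$, Assumption 2 gives $\hat s_j^TH_j\hat s_j\le-\tilde\epsilon$ for large $j$ in this subsequence. As $\hat s_j$ and $H_j$ are bounded and $\bar s_j\to0$, eventually

$$(\bar s_j+\hat s_j)^TH_j(\bar s_j+\hat s_j)\le-\tilde\epsilon/2$$

along the subsequence. For these $j$ we have $s_j=\bar s_j+\hat s_j$, and $g_j^Ts_j\le0$ yields $q_j(s_j)\le-\tilde\epsilon/4$. This contradicts (4.3) and proves (b). □

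## References

[1] Y.-H. Dai. On the nonmonotone line search, *Journal of Optimization Theory and Applications*, 112:315–330, 2002.

[2] G. Fasano and S. Lucidi. A nonmonotone truncated Newton-Krylov method exploiting negative curvature directions, for large scale unconstrained optimization: complete results, INSEAN Technical Report 2008-035/rt, 2008.

[3] N. I. M. Gould, S. Lucidi, M. Roma and Ph. L. Toint. Exploiting negative curvature directions in linesearch methods for unconstrained optimization, *Optimization Methods and Software*, 14:75–98, 2000.

[4] L. Grippo, F. Lampariello and S. Lucidi. A nonmonotone line search technique for Newton's method, *SIAM Journal on Numerical Analysis*, 23:707–716, 1986.

[5] L. Grippo, F. Lampariello and S. Lucidi. A truncated Newton method with nonmonotone line search for unconstrained optimization, *Journal of Optimization Theory and Applications*, 60:401–419, 1989.

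[6] L. Grippo, F. Lampariello and S. Lucidi. A class of nonmonotone stabilization methods in unconstrained optimization, *Numerische Mathematik*, 59:779–805, 1991.

[7] M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems, *Journal of Research of the National Bureau of Standards*, 49:409–436, 1952.

[8] X. Jia and K. Wang. Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka-Łojasiewicz property, arXiv:2612.50481.

[9] P. Liu, B. Mordukhovich and H. Shen. Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization, arXiv:2612.26320.

[10] G. P. McCormick. A modification of Armijo's step-size rule for negative curvature, *Mathematical Programming*, 13:111–115, 1977.

[11] Y. Qian, T. Tao, S. Pan and H. Qi. GLL-type nonmonotone descent methods revisited under Kurdyka-Łojasiewicz property, arXiv:2504.11385.
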